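# A Short Proof That Probabilistic Theory Revision Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

The PTR algorithm of Koppel, Feldman and Segre repairs a propositional domain theory by adjusting weights on its elements and revising those whose weights become small. Their main theorem says that if the weighted theory is single-rooted, unambiguous and consistent with the training examples, then PTR halts with every example correctly classified. We give a short, self-contained proof. From the standpoint of one example, every operation of PTR is merely a change of weights, and the example's score is a monotone polynomial in each weight. A positive score can therefore be lost only by moving a weight to 0 or to 1, and PTR's relevance test forbids the harmful move.

## 1. Introduction

A theory revision algorithm receives a faulty set of rules and some classified examples, and must alter the rules to fit the examples. If it works by local repairs, a repair made for one example may put another permanently beyond help. A convergence proof has to exclude this.

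Take, for instance, the following theory for approving loans.

*approve ← resident ∧ solvent*
*approve ← sponsored ∧ solvent*
*solvent ← employed*

Suppose that only the literal *solvent* in the first clause is in doubt, and that we are told:

(1) {*resident, homeowner*} should be approved;

(2) {*resident*} should not;

(3) {*sponsored, homeowner*} should not.

Keeping the doubtful literal makes the first example hopeless, and deleting it makes the second hopeless. The algorithm must detect both dangers and waive the literal selectively. We will see that these are the only two kinds of danger PTR ever faces.

### 1.1. Two Earlier Analyses

Koppel, Feldman and Segre (1994, Appendix C), henceforth KFS, prove convergence by showing that PTR preserves a property they call consistency. Their argument has five cases: updating, deleting an even or an odd edge, and appending beneath an even or an odd edge. It rests on four lemmas, for which they refer to variants proved by Feldman (1993). We have not consulted that thesis.

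Argamon-Engelson and Koppel (1998) study the unweighted problem. They describe a revision by the examples for which it disables a component, and identify the examples for which the component must, or must not, be disabled. This is the closest precedent for our treatment of revisions. They deduce that PTR is sound from the fact that its last revision to each component leaves the theory repairable, but for that fact they cite KFS.

### 1.2. One Weight at a Time

We keep the consistency invariant and the termination argument of KFS. The proof of invariance, where the work lies, is replaced by three observations.

(1) An updated weight is the image of an interior point under an affine map of $[0,1]$ into itself.

(2) An example's score is a monotone polynomial in any one weight. Unless it vanishes identically, it can vanish only at one endpoint.

(3) For a fixed example, any revision of an edge is equivalent to giving that edge a new weight.

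The first yields Lemma C1 of KFS. The second does the work of their Lemmas C2–C4, the last of which already asserts monotonicity. The third replaces their four revision cases by a single check that makes no reference to parity or to the example's class. We assume none of their lemmas.

Studying an output as a function of one parameter is standard in the sensitivity analysis of Bayesian networks (Coupé & van der Gaag, 2002). Affine dependence on uncertain evidence is familiar from the conditioning rule of Jeffrey (1965). We need no result from either subject.

Sections 2 and 3 recall the problem and the algorithm, and Section 4 sums up. The theorem and its entire proof are in Appendix A. Appendix B lists the notation.

## 2. Representing the Problem

### 2.1. Theories as Graphs

A single-rooted theory is represented by its *dt-graph*, a finite acyclic digraph in which everything is reachable from one *root edge* $e_r$. Each node is either a leaf labeled by an observable proposition or the NAND of the nodes to which it points. Thus a proposition points to its clauses, a clause to its body literals, and a negative literal to its proposition. We write $n_e$ for the node that an edge $e$ enters. The edges leaving $n_e$ are the *children* of $e$, and $e$ is a *parent* of each. An edge may have several parents.

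The graph is *unambiguous* if, for each edge, all paths to it from the root have lengths of the same parity. Every edge then has a parity, opposite to that of its children.

An example $E$ assigns a value $E(P)\in\{0,1\}$ to each observable $P$. The graph classifies $E$ as IN if the root is true and as OUT otherwise. An *exemplar* is an example together with its correct class, and $Z$ is the finite set of training exemplars.

### 2.2. Weights and Scores

A *weighted dt-graph* $K$ has a weight $p(e)\in(0,1]$ on each edge. The *flow* of $E$ through $e$ is

$$
u_E(e)=1-p(e)\,\pi_E(e),\qquad
\pi_E(e)=\begin{cases}
1-E(P)&\text{if } n_e \text{ is the observable } P,\\[2pt]
\prod_{d\text{ a child of }e}u_E(d)&\text{otherwise.}
\end{cases}\tag{1}
$$

Flows lie in $[0,1]$. If $e$ and all edges below it have weight 1, then $u_E(e)$ is the truth value of $n_e$.

The *score* of an exemplar $E$ is $u_E(e_r)$ if $E$ is IN, and $1-u_E(e_r)$ if $E$ is OUT.

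> **Definition** (KFS): $K$ is *consistent* with $E$ if the score of $E$ is positive.

For $x\in[0,1]$, let $g_{E,e}(x)$ be the score of $E$ when $p(e)$ is replaced by $x$. An edge of weight 0 has flow 1 and drops out of every product. Hence $g_{E,e}(0)$ is the score after $e$ is deleted.[^1]

## 3. The PTR Algorithm

PTR uses a constant $\varepsilon\in(0,1)$, a threshold $\sigma\in[0,1]$, a reset weight $\lambda\in(0,1]$, and increments $\delta_\sigma,\delta_\lambda>0$.[^2]

### 3.1. Updating Weights

To process an exemplar, PTR first computes its flows $u$. It sets $v(e_r)=1-\varepsilon$ if the exemplar is IN and $v(e_r)=\varepsilon$ if it is OUT. Working downward, it selects a parent $f(e)$ of each other edge, by a rule that will not matter, and puts

$$
v(e)=1-a_e\,v(f(e)),\qquad a_e=\frac{1-u(e)}{u(f(e))}.\tag{2}
$$

Every edge then receives the weight

$$
p_{new}(e)=1-b_e\,v(e),\qquad b_e=\frac{1-p(e)}{u(e)}.\tag{3}
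$$

By (1), $u(f(e))\ge 1-u(e)$ and $u(e)\ge 1-p(e)$. Reading $0/0$ as 0, we therefore have $a_e,b_e\in[0,1]$. A weight of 1 is never changed by an update, because then $b_e=0$.

### 3.2. Revising an Edge

To revise $e$, PTR forms the sets of exemplars for which $e$ is *needed* and *destructive*, respectively:

$$
N=\{E\in Z: g_{E,e}(1)>2g_{E,e}(0)\},\qquad
D=\{E\in Z: g_{E,e}(0)>2g_{E,e}(1)\}.
$$

These are the tests $R>2$ and $R<1/2$ of KFS with denominators cleared. The two sets are disjoint.

If $N$ is empty and $D$ is not, PTR deletes $e$.

Otherwise it resets $p(e)$ to $\lambda$ and obtains, from any inductive learner, a formula $\varphi$ in the observables that is true on $D$ and false on $N$. It appends beneath $e$ a subtree of fresh nodes: an edge of weight $\lambda$ from $n_e$ to a node $t$, and an edge from $t$ to the root of a tree computing $\varphi$. All edges below $t$ have weight 1. When $D$ is empty the subtree is omitted, and we take $\varphi$ to be identically false.

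The subtree belongs to $e$ alone. If $n_e$ is an observable, a negative literal, or a node that other edges also enter, then $e$ is first redirected to a fresh proposition $n'$ defined by $n'\leftarrow n_e$. This inserts two edges of weight 1, a double negation, and leaves $\pi_E(e)$ unchanged.

KFS describe this redirection for observables and negative literals in their Footnote 11. For shared nodes it is implicit in their proof, whose Case 5 uses the fact that deleting $e$ also disposes of the subtree. Section 3.4 shows that the theorem requires this reading.

### 3.3. Control

PTR cycles through $Z$, in an order that may change from cycle to cycle. For each exemplar it updates the weights and then, if some edge has weight below $\sigma$, revises such an edge. After each cycle it raises $\sigma$ and $\lambda$ by $\delta_\sigma$ and $\delta_\lambda$, capping both at 1. It halts as soon as

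(i) the graph classifies all of $Z$ correctly, or

(ii) all weights are 1.

### 3.4. A Worked Example

In the loan theory, give the doubtful edge $e$ weight $1/2$ and all other edges weight 1, and let $\sigma=\lambda=1$. The functions $g_{E,e}(x)$ for the three exemplars are $1-x$, $x$ and $1$, so the graph is consistent with all three. The set $D$ consists of the first exemplar and $N$ of the second, and $\varphi=\textit{homeowner}$ separates them. In effect, the revision replaces the first clause by

*approve ← resident ∧ (solvent ∨ homeowner)*,

and all three exemplars are now correctly classified.

Suppose the subtree had been attached directly to the shared node *solvent*, as a literal reading of KFS's Figure 7 would have it. The second clause would then be weakened too, and PTR would halt by (ii) with the third exemplar misclassified.

## 4. Conclusions

PTR converges for two reasons.

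(1) Moving a weight to an interior value never destroys consistency, and updates make only such moves.

(2) If moving a weight to 0 or to 1 would destroy consistency with an exemplar, then that exemplar lies in $N$ or in $D$ respectively, and the revision spares it that move.

The proof does not interpret flows as probabilities, so it needs neither independence assumptions nor a tree-shaped graph. It holds for every order of the exemplars, every choice of parents, and every learner that separates $D$ from $N$.

## Appendix A: Proof of Convergence

The following are Theorems C1 and C2 of KFS.

> **Theorem A1** (*Consistency*): Let $K$ be a single-rooted, unambiguous weighted dt-graph that is consistent with $E\in Z$. All three properties are preserved by any update or revision that PTR performs.

> **Theorem A2** (*Convergence*): Let $K$ be a single-rooted, unambiguous weighted dt-graph that is consistent with every exemplar in $Z$. Then PTR, started on $K$ and $Z$, halts with a dt-graph that classifies all of $Z$ correctly.

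We first deduce the second theorem from the first, as KFS do.

**Proof of Theorem A2**: Unless PTR has already halted, $\sigma=\lambda=1$ after $\lceil\max(1/\delta_\sigma,1/\delta_\lambda)\rceil$ cycles. From then on, consider the number of edges of weight below 1. An update cannot increase it. While it is positive, each update is followed by a revision, which decreases it. So PTR halts.

If it halts by (i), we are done. If it halts by (ii), flows are truth values, so a misclassified exemplar would have score 0. Theorem A1 excludes this. □

Theorem A1 needs two lemmas.

> **Lemma A1**: If an update changes the weight of an edge $e$, then $0<p_{new}(e)<1$.

**Proof of Lemma A1**: By (2), for each edge $d\ne e_r$ the map $x\mapsto 1-a_dx$ sends $u(f(d))$ to $u(d)$ and $v(f(d))$ to $v(d)$. By (3), the map $x\mapsto 1-b_ex$ sends $u(e)$ to $p(e)$ and $v(e)$ to $p_{new}(e)$. All these maps send $[0,1]$ into itself. Composing them along the chain of selected parents from $e_r$ to $e$ gives an affine map $A:[0,1]\to[0,1]$ with

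$$
A(u(e_r))=p(e),\qquad A(v(e_r))=p_{new}(e).
$$

If the weight changes, $A$ is not constant, so it sends the interior point $v(e_r)$ to an interior point. □

> **Lemma A2**: Let $K$ and $E$ be as in Theorem A1, and suppose that $g_{E,e}(q)=0$ for an edge $e$ and some $q\in[0,1]$. Then either $q=0$ and $e$ is needed for $E$, or $q=1$ and $e$ is destructive for $E$.

**Proof of Lemma A2**: By (1), every flow is a polynomial in the weight $x$ of $e$. On $[0,1]$, the flow is nonincreasing for edges with the parity of $e$ and nondecreasing for the others. This follows by induction from the leaves. The flow through $e$ is $1-x\pi_E(e)$, where $\pi_E(e)$ does not depend on $x$. Any other edge either has constant flow or has children of the opposite parity, whose common direction (1) reverses.

Thus $g=g_{E,e}$ is a monotone, nonnegative polynomial on $[0,1]$. It is not constant, since $g(p(e))>0=g(q)$. A nonconstant polynomial is constant on no interval, so $g$ is strictly monotone. Its zero $q$ is therefore an endpoint, and $g$ is positive at the other endpoint. If $q=0$, then $g(1)>0=2g(0)$. If $q=1$, then $g(0)>0=2g(1)$. □

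**Proof of Theorem A1**: The graph remains single-rooted and unambiguous. Indeed, deletion only removes paths, redirection lengthens paths by two, and each new edge is reached only through the revised edge, by a unique route from it.

For an update, install the changed weights one at a time. Each lies in $(0,1)$ by Lemma A1, so the score of $E$ stays positive at every step by Lemma A2.

For a revision of $e$, note that the top edge of an appended subtree has flow $1-\lambda\varphi(E)$, and that its only effect is to multiply $\pi_E(e)$ by this factor. By (1), the new score of $E$ is therefore $g_{E,e}(q)$, computed in the old graph, where

$$
q=\begin{cases}0&\text{if } e \text{ is deleted,}\\ \lambda\,(1-\lambda\varphi(E))&\text{otherwise.}\end{cases}
$$

If $E\in N$, then $e$ is not deleted and $\varphi(E)=0$, so $q=\lambda\neq0$. If $E\in D$, then $e$ is deleted or $\varphi(E)=1$, so $q\le\lambda(1-\lambda)<1$. Neither alternative of Lemma A2 can hold, and hence $g_{E,e}(q)>0$. □

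Unambiguity was used only to make $g$ monotone, and it cannot be dropped. In the theory $r\leftarrow P\wedge\neg P$, $P\leftarrow c$, let the edge into $c$ be the only one of weight below 1. An IN exemplar in which $c$ is false has $g(x)=x(1-x)$. The graph is consistent with this exemplar, but $g$ vanishes at both endpoints, and no repair at that edge can make $r$ true.

## Appendix B: Guide to Notation

| Symbol | Meaning |
|---|---|
| $K$, $Z$ | Weighted dt-graph; training exemplars |
| $e_r$, $n_e$, $f(e)$ | Root edge; node entered by $e$; selected parent of $e$ |
| $p(e)$, $u_E(e)$, $\pi_E(e)$ | Weight; flow; the factor in (1) |
| $v(e)$, $a_e$, $b_e$ | Adjusted flow and update coefficients, in (2) and (3) |
| $g_{E,e}(x)$ | Score of $E$ when $e$ has weight $x$ |
| $N$, $D$, $\varphi$ | Needed set; destructive set; formula separating them |
| $\sigma$, $\lambda$ | Revision threshold; reset weight |

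[^1]: Whatever becomes unreachable after a deletion is discarded. An empty product is 1, so an empty NAND is false. Deleting $e_r$ itself leaves the theory that accepts every example, with root flow 1.

[^2]: Where the pseudocode of KFS differs from their prose, we follow the prose. In particular, as their Section 5.1 specifies, $\sigma$ and $\lambda$ are capped at 1, and a revised edge is always either deleted or reset to $\lambda$.
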